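# Optimal Remainder Terms and an Assumption-Free Risk Bound for Maximum Likelihood Aggregation of Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximum likelihood estimator over the mixtures of $K$ known densities. When these take values in $[m,M]$, Dalalyan and Sebbar proved sharp Kullback–Leibler oracle inequalities whose two remainder terms carry the factors $V^3$ and $V^6$, where $V=M/m$, and exceed the known lower bounds by logarithmic factors. For the same estimator, we reduce these factors to $V^{1/2}$ and $V$, remove the logarithmic gaps and make the confidence term additive. Lower bounds show that the new terms have the right order jointly in the dictionary size, the sparsity, the compatibility constant and $V$. We then drop both boundedness and compatibility. For every dictionary, a Hellinger-type excess loss is bounded with high probability by an observable effective number of components. In expectation, this number determines the generalization gap up to a factor $\log K$.

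## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a law $P$ with density $f^*$ with respect to a measure $\nu$. Given probability densities $f_1,\dots,f_K$, $K\ge2$, we approximate $f^*$ by a mixture
$$f_\pi=\sum_{j=1}^K\pi_jf_j,\qquad \pi\in\mathbb B=\Big\{\pi\in[0,1]^K:\sum_j\pi_j=1\Big\}.$$
The density $f^*$ need not be a mixture. We only require that $\mathrm{KL}(f^*\|f_\pi)=\int f^*\log(f^*/f_\pi)\,d\nu$ be finite for some $\pi$. The maximum likelihood estimator (MLE) is
$$\hat f=f_{\hat\pi},\qquad \hat\pi\in\arg\max_{\pi\in\mathbb B}\sum_{i=1}^n\log f_\pi(X_i).$$
It solves a convex program and has no tuning parameter. Dalalyan and Sebbar (2018) showed that it adapts to sparse weights, under a compatibility condition and the boundedness condition
$$0<m\le f_j\le M\quad\text{for all }j,\qquad V=M/m. \tag{1}$$

This paper makes three contributions.

(a) Under (1), we determine the order of the remainder in their oracle inequalities. The upper bound is Theorem 2.1 and the lower bounds are in Theorem 3.1.

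(b) With no condition on the dictionary, we bound the error of the MLE by a quantity computed from its posterior class probabilities (Theorem 2.2).

(c) We prove a converse to this second bound, valid for every dictionary, every $P$ and every $n\ge2$ (Theorem 3.2).

### 1.1 Related work

Early Kullback–Leibler bounds for the MLE of a mixture are due to Li and Barron (1999) and Rakhlin et al. (2005). We recall the two results closest to ours. The notation of the first is defined in Section 1.2.

**Theorem 1.1** (Dalalyan and Sebbar, 2018, Theorems 2.1 and 2.2). *Assume (1) and $K\ge4$, and let $A\in\{\Sigma,\hat\Sigma_n\}$. With probability at least $1-2\delta$,*
$$\mathrm{KL}(f^*\|\hat f)\le\inf_{J,\pi}\Big\{\mathrm{KL}(f^*\|f_\pi)+CV^3\|\pi_{J^c}\|_1\Big(\frac{\log(K/\delta)}n\Big)^{1/2}+\frac{CV^6M^2|J|\log(K/\delta)}{n\,\kappa_A(J,3)}\Big\}.$$

To our knowledge this is the best sparsity oracle inequality available for the MLE.

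**Theorem 1.2** (Compton et al., 2026, Theorem 6). *Let $n\ge K$ and $e^{-n}<\delta<e^{-1}$. For any dictionary there is an estimator whose Kullback–Leibler loss is at most $C(K+\log K\log(1/\delta))/n$ with probability $1-\delta$, whenever $f^*$ is a mixture.*

This result needs no boundedness. It concerns a multi-stage estimator built on coverings and does not address sparsity. Under (1), the sequential aggregate of van der Hoeven et al. (2023) attains the optimal model selection rate with no compatibility condition. It can be run on a net of the $D$-sparse mixtures, but the size of that net is exponential in $D$.

For quadratic losses, the exact logarithms are known in convex aggregation (Lecué, 2013; Bellec, 2019) and in sparse regression (Bellec et al., 2018). Bellec (2018) showed that compatibility is necessary for the Lasso. In Gaussian shape-restricted regression, the risk is bounded by the expected degrees of freedom (Meyer and Woodroofe, 2000), and Theorem 2.2 is in that spirit. Zhang and Volgushev (2026) obtain parametric rates for the nonparametric MLE at finite Gaussian and Poisson mixtures.

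Several tools in our proofs come from earlier work.

- Maurey's random sparsification was applied to likelihoods by Li and Barron (1999) and Barron et al. (2008).
- A bounded transform of the likelihood ratio is standard for convex models (van de Geer, 2000).
- The volume argument in Lemma 5.3 follows Blum and Kalai (1999) and Compton et al. (2026).
- Lemma 5.4 is a version of the cube method of Deville and Tillé (2004); see also Wang and Li (2026). We claim no novelty for it.
- Distances from dictionary elements to a subspace were used for the Lasso by Dalalyan et al. (2017).

Our approach is to sparsify $\hat\pi$ itself, so that its optimality conditions control the variance of the sparsification. We then use a separate sparsification at each dyadic level of $\hat f$, which avoids a loss of $\log V$ in the passage to the Kullback–Leibler divergence.

### 1.2 Additional notation

The letters $C,c$ denote positive absolute constants. We write $P_n$ for the empirical measure, $\|\cdot\|$ and $\|\cdot\|_n$ for the norms of $L_2(P)$ and $L_2(P_n)$, and $L=1+\log V$. For $s>0$ set
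$$\Psi(s)=s\log(e+K/s),\qquad \Phi(s)=s\sqrt{\log(e+K/s)},$$
and let $\Psi(0)=\Phi(0)=0$.

For a fixed $f_0\in L_2(P)$, let $\Sigma$ and $\hat\Sigma_n$ be the Gram matrices of the functions $f_j-f_0$ in $L_2(P)$ and $L_2(P_n)$. The compatibility constants of a set $J\subset[K]$ are
$$\kappa_A(J,3)=\inf_{\|v_{J^c}\|_1<3\|v_J\|_1}\frac{9|J|\,v^\top Av}{(3\|v_J\|_1-\|v_{J^c}\|_1)^2},\qquad \bar\kappa_A(J,1)=\inf_{\|v_{J^c}\|_1<\|v_J\|_1}\frac{|J|\,v^\top Av}{\|v_J\|_1^2}.$$
By continuity, the second infimum is unchanged if nonzero $v$ with $\|v_{J^c}\|_1=\|v_J\|_1$ are allowed.

Let $g$ be a mixture minimizing $\mathrm{KL}(f^*\|\cdot)$; it exists by lower semicontinuity. Define
$$\mathcal E(\pi)=\mathrm{KL}(f^*\|f_\pi)-\mathrm{KL}(f^*\|g),\qquad H(\pi)=P\,\frac{g-f_\pi}{g+f_\pi},\qquad H_n(\pi)=P_n\frac{g-f_\pi}{g+f_\pi}.$$
If $f^*$ is a mixture, then $H(\pi)=\frac12\int(f^*-f_\pi)^2/(f^*+f_\pi)\,d\nu$, which is within a factor 2 of the squared Hellinger distance. In general $0\le H\le\mathcal E$ and $H_n(\hat\pi)\le0$ (Lemma 5.2). Hence the *generalization gap*
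$$Q=H(\hat\pi)-H_n(\hat\pi)$$
dominates both $H(\hat\pi)$ and $-H_n(\hat\pi)$.

### 1.3 Agenda

Section 2 states the upper bounds. Section 3 treats their optimality and dictionaries that violate the assumptions of Theorem 1.1. Section 4 concludes. Upper bounds are proved in Section 5 and lower bounds in Section 6.

## 2 Oracle inequalities with and without conditions on the dictionary

Throughout, $\delta\in(0,1/2]$. We begin with the setting of Theorem 1.1.

**Theorem 2.1.** *Assume (1) and let $A\in\{\Sigma,\hat\Sigma_n\}$. For $J\subset[K]$ and $\pi\in\mathbb B$ write*
$$\gamma=\|\pi_{J^c}\|_1,\qquad d=\frac{VM^2|J|}{\kappa_A(J,3)}\quad(d=0\text{ if }J=\varnothing).$$
*With probability at least $1-\delta$,*
$$\mathrm{KL}(f^*\|\hat f)\le\inf_{J,\pi}\Big\{\mathrm{KL}(f^*\|f_\pi)+C\gamma\Big[\frac Vn\log\Big(e+\frac K{\gamma\sqrt{nV}}\Big)\Big]^{1/2}+\frac{Cd}n\log\Big(e+\frac Kd\Big)\Big\}+\frac{CL\log(1/\delta)}n. \tag{2}$$
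*If the infimum is restricted to $\pi_{J^c}=0$, then $\kappa_A(J,3)$ may be replaced by $\bar\kappa_A(J,1)$. For $A=\Sigma$, both bounds also hold in expectation, with $\log(1/\delta)$ replaced by 1.*

The two remainders inside the infimum are $C\Phi(\gamma\sqrt{nV})/n$ and $C\Psi(d)/n$. Compared with Theorem 1.1:

- The factors $V^3$ and $V^6$ become $V^{1/2}$ and $V$.
- Inside each logarithm, $K$ is divided by the relevant dimension.
- The term $\log(1/\delta)$ no longer multiplies $\gamma$, $|J|/\kappa_A$ or a power of $V$.

For example, the choice $J=\varnothing$ gives the convex aggregation rate $[(V/n)\log(e+K/\sqrt{nV})]^{1/2}$. It tends to zero when $V\log K=o(n)$, whereas Theorem 1.1 requires $V^6\log K=o(n)$.

We now remove all conditions on the dictionary. Let $R$ be the $n\times K$ matrix of posterior class probabilities, $R_{ij}=\hat\pi_jf_j(X_i)/\hat f(X_i)$, and let $R_j$ be its $j$th column. Define the *effective number of components*
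$$\hat D=\min_T\Big\{\dim T+\sum_{j=1}^K\operatorname{dist}(R_j,T)\Big\},$$
where $T$ ranges over the nonzero linear subspaces of $\mathbb R^n$ and the distance is Euclidean. This number is a function of the data, and $1\le\hat D\le\operatorname{rank}R\le\|\hat\pi\|_0$. Components with small weight, or close to the span of a few others, contribute little to it.

**Theorem 2.2.** *Let the dictionary be arbitrary, and put*
$$\hat r=\frac{\hat D\log(e+K/\hat D)+\log(1/\delta)}n,\qquad \tilde f=\Big(1-\frac1n\Big)\hat f+\frac1{nK}\sum_jf_j.$$
*With probability at least $1-\delta$,*
$$H(\hat\pi)\le Q\le C\hat r\qquad\text{and}\qquad \mathrm{KL}(f^*\|\tilde f)\le\min_{\pi\in\mathbb B}\mathrm{KL}(f^*\|f_\pi)+C\log(enK)\,\hat r.$$
*Under (1), on the same event, $\mathrm{KL}(f^*\|\hat f)\le\min_\pi\mathrm{KL}(f^*\|f_\pi)+CL\hat r$.*

Without (1), one must either change the loss or smooth the estimator. Indeed, let $n\ge2$, let $f^*=f_1$ be uniform on $[0,1]$ and let $f_2$ be uniform on $[0,1-1/n]$. With probability at least $1/4$ the MLE is $f_2$, whose Kullback–Leibler loss is infinite.

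## 3 Discussion of optimality and extensions

### 3.1 Lower bounds for the remainder terms

Dalalyan and Sebbar (2018, Theorem 3.1) consider weights having mass at most $\gamma$ outside some set of size $D$. For fixed $m,M$ and a well-conditioned Gram matrix, their minimax lower bound has order
$$\Big\{\Big[\frac{\gamma^2}n\log\Big(1+\frac K{\gamma\sqrt n}\Big)\Big]^{1/2}+\frac Dn\log\Big(1+\frac KD\Big)\Big\}\wedge\Big[\frac1n\log\Big(1+\frac K{\sqrt n}\Big)\Big]^{1/2}.$$
When $K\ge\sqrt n$, the remainder in (2) has exactly this order, so no logarithmic gap is left. For smaller $K$ the expression must also be capped by $K/n$, in view of Theorem 2.2.

The next theorem shows that the dependence on $V$ and on the compatibility constant is also correct.

**Theorem 3.1.** *Let $V\ge6$, $\kappa\in(0,1]$, $K\ge8$, $1\le D\le K/2$ and $J=[D]$. There is a dictionary satisfying (1) with $M=3/2$ and $M/m=V$ which has the following properties. Whenever $f^*$ is a mixture, $\kappa_\Sigma(J,3)$ and $\bar\kappa_\Sigma(J,1)$ are at least $\kappa/64$. Moreover:*

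*(i) Suppose $VD/\kappa\le K/32$ and $f^*=D^{-1}\sum_{j\in J}f_j$. For all sufficiently large $n$, with probability at least $1/4$,*
$$\mathrm{KL}(f^*\|\hat f)\ge c\,\Psi(VD/\kappa)/n.$$

*(ii) Suppose $n\ge V\log(e+K)$, $\gamma\le1$ and $\sqrt{\log(e+K)}\le\gamma\sqrt{nV}\le K/4$. For every density estimator $\bar f$ there is $f^*=f_\pi$ with $\|\pi_{J^c}\|_1\le\gamma$ such that, with probability at least $1/4$,*
$$\mathrm{KL}(f^*\|\bar f)\ge c\,\Phi(\gamma\sqrt{nV})/n.$$

The factor $L$ in the confidence term is needed as well. On a two-point space take $f_1=(V,1)/(V+1)$, $f_2=(1,V)/(V+1)$ and $f^*$ uniform. With probability $2^{1-n}$ all observations coincide, and then the loss of the MLE is at least $\frac12\log(V/4)$. For $\delta=2^{-n}$ and $J=\{1,2\}$, the infimum in (2) with $A=\Sigma$ tends to zero as $n\to\infty$. So the coefficient of $\log(1/\delta)/n$ must grow like $\log V$.

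### 3.2 A converse for every dictionary

Fix a measurable choice of the MLE at each sample size, and let $q_n=\mathbf E[Q]$ at sample size $n$. Let $\hat f^{(i)}$ be the MLE computed without $X_i$, and put
$$\Lambda=\sum_{i=1}^n\Big(1-\frac{\hat f^{(i)}(X_i)}{\hat f(X_i)}\Big).$$

**Theorem 3.2.** *For every dictionary and every $n\ge2$, we have $\hat D\le1+16\Lambda$ almost surely, and*
$$\frac{c\,nq_n}{\log(e+K)}\le\mathbf E[\hat D]\le1+64\,n\,(q_n+q_{n-1}).$$

Thus, in expectation, Theorem 2.2 recovers any bound on $q_n+q_{n-1}+1/n$ up to a factor $\log K$. The two theorems together also give a leave-one-out guarantee in deviation: with probability at least $1-\delta$,
$$H(\hat\pi)\le C\{\Psi(1+\Lambda)+\log(1/\delta)\}/n.$$

### 3.3 Vanishing and strongly correlated components

For the loss $H$, only the best mixture has to be bounded from below.

**Proposition 3.3.** *Suppose $f_j\le M$ for all $j$ and $g\ge\mu>0$ $P$-almost surely. Set $V=M/\mu$ and define $\gamma,d$ as in Theorem 2.1. With probability at least $1-\delta$,*
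$$H(\hat\pi)\le\inf_{J\ne\varnothing,\ \pi}\Big\{H(\pi)+C\,\frac{\Phi(\gamma\sqrt{nV})+\Psi(d)}n\Big\}+\frac{C\log(1/\delta)}n.$$

When $f^*$ is a sparse mixture, this bounds $\|\hat f-f^*\|^2\le4M^2H(\hat\pi)$ with a factor $V$. Proposition 2 of Dalalyan and Sebbar (2018) has the factor $V^4$, and its estimator depends on $\mu$.

The method also gives fast rates when compatibility fails.

**Proposition 3.4.** *Let $\varphi$ be a positive $C^2$ density on the $p$-dimensional torus with no vanishing Fourier coefficient, and fix distinct points $a_1,\dots,a_D$. Let the dictionary consist of $K$ translates $\varphi(\cdot-a)$, including those at $a_1,\dots,a_D$, and let $f^*$ be a mixture of these $D$ translates. With probability at least $1-\delta$,*
$$\mathrm{KL}(f^*\|\hat f)\le C'\log(K/\delta)/n,$$
*where $C'$ depends only on $\varphi$ and $a_1,\dots,a_D$.*

On a regular grid of spacing $\eta$, the difference of two neighbouring translates shows that $|J|/\kappa_A(J,3)$ is at least of order $\eta^{-2}$ for every nonempty $J$. For $\eta\le n^{-1/4}$, Theorem 1.1 therefore gives nothing faster than $n^{-1/2}$.

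## 4 Conclusion

For bounded dictionaries, the worst-case error of the MLE at a sparse mixture is that of selecting $VM^2|J|/\kappa_\Sigma$ coordinates out of $K$. For arbitrary dictionaries, the observable number $\hat D$ gives a bound of the same form.

The lower bounds have two limitations. Theorem 3.1(i) concerns the MLE and large $n$, so it does not rule out a better tractable estimator. Theorem 3.2 characterizes the generalization gap, which may be larger than the loss itself.

## 5 Proofs of the upper bounds

We write $x=\log(1/\delta)$, $u_\pi=f_\pi/g$ and $\hat u=\hat f/g$. Since $\delta\le1/2$, it suffices to prove each bound with probability $1-3\delta$.

Differentiating along the segments from $g$ and from $\hat f$ to $f_j$, with Fatou's lemma in the first case, gives
$$P(f_j/g)\le1,\qquad P_n(f_j/\hat f)\le1. \tag{3}$$
The second inequality is an equality when $\hat\pi_j>0$, because the $\hat\pi$-average of its left side is 1. The auxiliary results used below are proved in Section 5.4.

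### 5.1 Proof of Theorem 2.1

For $J\subset[K]$ put $\hat\gamma=\|\hat\pi_{J^c}\|_1$.

**Step 1: the generalization gap.** Apply Proposition 5.5 with $w_i=(\hat f+g)(X_i)$ and $T=\operatorname{span}\{\phi_j:j\in J\}$. Since $f_j\le Vg$, (3) gives $\|\phi_j\|_2^2\le nVP_n(f_j/\hat f)\le nV$. Hence, with probability at least $1-\delta$, for all $J$,
$$nQ\le C\{\Phi(\hat\gamma\sqrt{nV})+\Psi(|J|+1)+x\}. \tag{4}$$

**Step 2: passage to the Kullback–Leibler loss.** We show that, with probability at least $1-2\delta$, for all $J$,
$$n\{\mathcal E(\hat\pi)+Q\}\le C_0\{\Phi(\hat\gamma\sqrt{nV})+L^2\Psi(|J|+1)+Lx\}, \tag{5}$$
where $C_0\ge1$ is absolute.

For integers $0\le k\le\log_2V$, let $s_k=2^{-k}M$ and $B_k=\{g\ge16s_k\}$. There are $L_0\le2L$ such levels. Counting the levels in $[\hat f,g/16]$ gives
$$\log_+\frac1{32\hat u}\le\sum_k\mathbf 1\{\hat f\le s_k,\ B_k\}. \tag{6}$$
Counting those in $[\hat f/8,g/16]$ gives
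$$\sum_k\mathbf 1\{\hat f\le8s_k,\ B_k\}\le\log_2(1/\hat u)\,\mathbf 1\{\hat u\le\tfrac12\}\le\frac{6(\hat u-1)^2}{\hat u(\hat u+1)}. \tag{7}$$
By Lemma 5.2(c), the empirical mean of the right side of (7) is at most $12Q$.

For integers $0\le D\le K$ and $N\ge1$, let $\mathcal G_{D,N}$ be the set of functions
$$F=\sum_{j\in J}\omega_jf_j+\frac{\omega_0}N\sum_{l=1}^Nf_{j_l},$$
where $|J|=D$, $j_1,\dots,j_N\in[K]$, and the $D+1$ weights $\omega$ are nonnegative multiples of $1/(V(D+1))$ with sum at most 2. Its cardinality is at most $\binom KD\,(e(2V+1))^{D+1}\binom{K+N}N$. By Lemma 5.1(c),
$$\lambda(D,N):=\log|\mathcal G_{D,N}|+D+N+1\le C\{L\Psi(D+1)+\Psi(N)\}.$$
Define
$$Z_k=\sup_{D,N}\ \max_{F\in\mathcal G_{D,N}}\big\{n(\tfrac12P-P_n)(F\le4s_k,\ B_k)-\lambda(D,N)\big\}.$$
Every event $B$ satisfies $\mathbf Ee^{-nP_n(B)}\le e^{-nP(B)/2}$. Bounding the supremum by a sum gives $\mathbf Ee^{Z_k}\le1$. By convexity, $\mathbf E\exp(\sum_kZ_k/L_0)\le1$. Thus $\sum_kZ_k\le L_0x$ with probability at least $1-\delta$.

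Now fix the sample, $J$, $k$ and $N$. Draw $j_1,\dots,j_N$ independently from $\hat\pi_{J^c}/\hat\gamma$ (arbitrarily if $\hat\gamma=0$), and set
$$F_0=\sum_{j\in J}\hat\pi_jf_j+\frac{\hat\gamma}N\sum_lf_{j_l}.$$
This random mixture has mean $\hat f$. Rounding its $|J|+1$ weights upward gives $F\in\mathcal G_{|J|,N}$ with $F_0\le F\le F_0+m\le2F_0$.

At a point where $\hat f\le s_k$, Markov's inequality gives $\Pr(F\le4s_k)\ge1/2$. At a point where $\hat f>8s_k$, we have $f_j/\hat f\le2^k/8$, and Chebyshev's inequality gives
$$\Pr(F\le4s_k)\le\frac{4\operatorname{Var}F_0}{\hat f^2}\le\frac{4\hat\gamma}N\sum_{j\notin J}\hat\pi_j\frac{f_j^2}{\hat f^2}\le\frac{2^k\hat\gamma}N\sum_{j\notin J}\hat\pi_j\frac{f_j}{\hat f}.$$
By (3), the empirical mean of the last expression is at most $2^k\hat\gamma^2/N$. Averaging the inequality that defines $Z_k$ over $F$, we obtain
$$\tfrac n4P(\hat f\le s_k,\ B_k)\le nP_n(\hat f\le8s_k,\ B_k)+\frac{n2^k\hat\gamma^2}N+\lambda(|J|,N)+Z_k.$$

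Choose $N$ separately for each $k$ by Lemma 5.1(a), and round it up to a positive integer. The two middle terms are then at most $C\{\Phi(\hat\gamma\sqrt{n2^k})+L\Psi(|J|+1)\}$. Lemma 5.1(b) gives $\sum_k\Phi(\hat\gamma\sqrt{n2^k})\le C\Phi(\hat\gamma\sqrt{nV})$. Summing over $k$ and using (6), (7), (4) and Lemma 5.2(b) proves (5).

**Step 3: use of compatibility.** Let $J\ne\varnothing$ and $d<\infty$.

We first check that both compatibility constants are at most $9M^2/4$. For $J=\{j\}$, test with $v=e_j-e_k$, $k\neq j$. For $|J|\ge2$, test with a sum, with independent random signs, of $r=\lfloor|J|/2\rfloor$ vectors $e_j-e_k$ having disjoint supports in $J$. Then $\|v\|_1=2r$ and the mean of $v^\top Av$ is at most $rM^2$, which proves the claim. Hence $V|J|\le9d/4$, and Lemma 5.1(b) gives
$$L^2\Psi(|J|+1)\le\frac{2L^3}V\Psi(V|J|)\le C\Psi(d). \tag{8}$$

Put $v=\hat\pi-\pi$ and $\rho^2=v^\top Av/M^2$. We have $\|v_J\|_1\ge\hat\gamma-\gamma$ and $\|v_{J^c}\|_1\le\hat\gamma+\gamma$, so $3\|v_J\|_1-\|v_{J^c}\|_1\ge2\hat\gamma-4\gamma$. The definition of $\kappa_A(J,3)$ yields
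$$\hat\gamma\sqrt{nV}\le2\gamma\sqrt{nV}+2\rho\sqrt{nd}. \tag{9}$$
If $\gamma=0$, then $\hat\gamma=\|v_{J^c}\|_1\le\|v_J\|_1$, and (9) also holds with $d$ defined through $\bar\kappa_A(J,1)$.

The entries of $v$ sum to zero, so $M\rho$ equals $\|\hat f-f_\pi\|$ or $\|\hat f-f_\pi\|_n$. We claim that
$$\rho^2\le8Q+16H(\pi)+C\{\Psi(|J|)+x\}/n. \tag{10}$$
For $A=\Sigma$, this holds for all $\pi$ by Lemma 5.2(d).

For $A=\hat\Sigma_n$, assign in advance one nonrandom vector $\pi=\pi^J$ to each $J$. The function $Y=(f_\pi-g)^2/M^2$ takes values in $[0,1]$, so $\mathbf Ee^{nP_nY}\le e^{2nPY}$. By a union bound, with probability at least $1-\delta$, for all nonempty $J$,
$$nP_nY\le2nPY+x+|J|+\log\tbinom K{|J|}.$$
Lemma 5.2(d) now gives (10) for the pairs $(J,\pi^J)$.

By Lemma 5.1(a) with $N=64C_0d$,
$$2C_0\Phi(\rho\sqrt{nd})\le n\rho^2/32+C\Psi(d).$$
Inserting this and (8)–(10) in (5), we get
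$$\mathcal E(\hat\pi)+Q\le\tfrac14Q+\tfrac12H(\pi)+C\{\Phi(\gamma\sqrt{nV})+\Psi(d)+Lx\}/n. \tag{11}$$
Since $0\le H\le\mathcal E$, this is the required bound for the pair $(J,\pi)$.

The constant does not depend on the family $(\pi^J)$. For fixed $J$, the terms of (2) that involve $\pi$ are nonrandom. We may therefore take $\pi^J$ to minimize them, over $\mathbb B$ or over $\{\pi_{J^c}=0\}$. This gives the infimum for $A=\hat\Sigma_n$ as well.

**Step 4: the empty set and the expectation.** Let $J=\varnothing$ and $\ell=\log(e+K/\sqrt{nV})$. If $\ell>n$, then $\mathcal E(\hat\pi)\le\log V\le\Phi(\sqrt{nV})/n$. Otherwise
$$L^2\Psi(1)\le L^2(\ell+\log\sqrt{nV})\le C\sqrt{nV\ell}=C\Phi(\sqrt{nV}),$$
and (5) gives the claim. The bounds in expectation follow by integrating the tail. ∎

### 5.2 Proof of Theorem 2.2

Apply Proposition 5.5 with $w_i=\hat f(X_i)$, so that $\hat\pi_j\phi_j=R_j$, and with a subspace attaining $\hat D$. Since $\Phi\le\Psi$, we get $Q\le C\hat r$.

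We have $\tilde f/g\ge1/(nK)$. By convexity, the value of $H$ at the weights of $\tilde f$ is at most $H(\hat\pi)+1/n$. Under (1) we have $\hat u\ge1/V$. Both Kullback–Leibler bounds therefore follow from Lemma 5.2(b). ∎

### 5.3 Proofs of Propositions 3.3 and 3.4

For Proposition 3.3, note that Step 1 above used only $f_j\le Vg$, and that (8)–(10) used only $0\le f_j\le M$. Repeating Step 3 with (4) in place of (5) gives
$$Q\le\tfrac14Q+\tfrac12H(\pi)+C\{\Phi(\gamma\sqrt{nV})+\Psi(d)+x\}/n,$$
which implies the claim.

For Proposition 3.4 we use a nonnegative polynomial certificate, as in de Castro and Gamboa (2012). In angular coordinates put
$$q(a)=\prod_{l=1}^D\sum_{k=1}^p\{1-\cos(a^k-a_l^k)\}.$$
This trigonometric polynomial vanishes at the $a_l$ and dominates a multiple of the squared distance to $\{a_1,\dots,a_D\}$. By the Fourier assumption, there is a trigonometric polynomial $h$ with $\int h\,\varphi(\cdot-a)=q(a)$ for all $a$.

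Apply Proposition 5.5 with $w_i=\min\varphi$. Let $T$ be spanned by the sample values of the functions $\varphi(\cdot-a_l)$ and of their first partial derivatives, so $\dim T\le D(p+1)$. Taylor's formula gives $\operatorname{dist}(\phi_a,T)\le C'\sqrt n\,q(a)$. Since $f^*\ge\min\varphi$, Lemma 5.2(d) yields
$$\sum_a\hat\pi_a\operatorname{dist}(\phi_a,T)\le C'\sqrt n\int h(\hat f-f^*)\le C'\sqrt{nQ}.$$
Lemma 5.1(a), with $N$ a sufficiently large constant, now gives $nQ\le nQ/2+C'(\log K+x)$. Lemma 5.2(b) completes the proof. ∎

### 5.4 Auxiliary results

The functions $\Phi\le\Psi$ are nondecreasing. The ratios $\Phi(s)/s$ and $\Psi(s)/s$ are nonincreasing, so both functions are subadditive.

**Lemma 5.1.**

*(a) For $\Gamma\ge0$, $\ \Phi(\Gamma)\le\inf_{N>0}\{\Gamma^2/N+\Psi(N)\}\le3\Phi(\Gamma)$.*

*(b) For $0<a\le1$, $\ \Phi(as)\le a\log(e/a)\Phi(s)$ and $\Psi(as)\le a\log(e/a)\Psi(s)$.*

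*(c) For integers $s\ge0$, $\ \log\binom{K+s}s\le2\Psi(s)$.*

*Proof.* If $\Gamma\le N$, then $\Phi(\Gamma)\le\Psi(N)$. Otherwise $\Phi(\Gamma)\le\Gamma\sqrt{\log(e+K/N)}\le\Gamma^2/N+\Psi(N)$. For the upper bound in (a), take $N=\Gamma/\sqrt{\log(e+K/\Gamma)}$. Part (b) follows from $e+K/(as)\le(e+K/s)/a$, and part (c) from $\binom{K+s}s\le(e+eK/s)^s$. ∎

Put $\psi(u)=(u-1)/(u+1)$ and $\Delta(u)=(u-1)^2/(u+1)$, so that $H(\pi)=-P\psi(u_\pi)$.

**Lemma 5.2.**

*(a) $H$ is convex and continuous, and $\frac12P\Delta(u_\pi)\le H(\pi)\le\mathcal E(\pi)\wedge1$.*

*(b) $\mathcal E(\pi)\le CH(\pi)+P\log_+\frac1{32u_\pi}$. If $u_\pi\ge1/b$ with $b\ge1$, then $\mathcal E(\pi)\le C\log(eb)H(\pi)$.*

*(c) $P_n\dfrac{(\hat u-1)^2}{\hat u(\hat u+1)}\le-2H_n(\hat\pi)$.*

*(d) If all $f_j\le M$, then $\|f_\pi-g\|^2\le4M^2H(\pi)$ and $\|\hat f-g\|_n^2\le-4M^2H_n(\hat\pi)$.*

*Proof.* The function $\psi$ is concave and $|\psi|\le1$. With $u=u_\pi$,
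$$2H(\pi)=(1-Pu)+P\Delta(u),\qquad\mathcal E(\pi)=(1-Pu)+P(u-1-\log u),$$
and $Pu\le1$ by (3). Part (a) follows from $\Delta(u)/2\le(\sqrt u-1)^2\le u-1-\log u$.

The ratio $(u-1-\log u)/\Delta(u)$ is bounded on $[1/32,\infty)$, and $\Delta\ge1/2$ on $[0,1/32]$. This gives (b).

For (c), use $\frac{(u-1)^2}{u(u+1)}=\frac1u-1+2\psi(u)$ together with $P_n(1/\hat u)\le1$, which follows from (3). Part (d) follows from (a) and (c), since $g(f_\pi+g)$ and $\hat f(\hat f+g)$ are at most $2M^2$. ∎

**Lemma 5.3.** *For any dictionary, with probability at least $1-\delta$, every $\theta\in\mathbb B$ satisfies*
$$\tfrac14H(\theta)-H_n(\theta)\le C\{\Psi(\|\theta\|_0)+x\}/n.$$

*Proof.* Put $G=H-H_n$. Fix $S\subset[K]$ of size $s\ge1$ and $r>0$. Let $B$ be the compact convex set of vectors $\theta\in\mathbb B$ supported in $S$ with $H(\theta)\le r$. Suppose it is nonempty, and let $\Pi$ be the uniform law on $B$ within its affine hull.

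For $\theta\in B$ we have $P\psi(u_\theta)^2\le P\Delta(u_\theta)\le2r$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbf Ee^{\pm\eta nG(\theta)}\le e^{2n\eta^2r}$ for $0<\eta\le1$. Hence, with probability at least $1-2e^{-y}$, for both signs,
$$\int e^{\pm\eta nG}\,d\Pi\le e^{2n\eta^2r+y}.$$
For $\theta\in B$ and $0<t<1$, let $\Pi_\theta$ be the law of $(1-t)\theta+t\theta'$ with $\theta'\sim\Pi$. Then $d\Pi_\theta/d\Pi\le t^{-s}$, and Jensen's inequality yields
$$\int G\,d\Pi_\theta\le2\eta r+\frac{y+s\log(1/t)}{\eta n},\qquad-\int G\,d\Pi\le2\eta r+\frac y{\eta n}. \tag{12}$$

For $u,u'\ge0$ and $\bar u=(1-t)u+tu'$,
$$0\le\psi(\bar u)-(1-t)\psi(u)-t\psi(u')=\frac{2t(1-t)(u-u')^2}{(1+u)(1+u')(1+\bar u)}\le4t\{\Delta(u)+\Delta(u')\}.$$
Using the lower bound under $P_n$ and the upper bound under $P$, we get, for $\theta,\theta'\in B$,
$$G((1-t)\theta+t\theta')\ge(1-t)G(\theta)+tG(\theta')-16tr.$$
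Integrate over $\theta'$ and apply (12) with $t=1/128$ and $\eta=1/20$. This gives
$$\sup_BG\le r/4+100(s+y)/n.$$

Apply this to every $S$ and every $r=2^k/n$, $k\ge0$, with $y=x+\log\binom Ks+s+k+2$. The failure probabilities sum to less than $\delta$. Given $\theta$, let $S$ be its support and take the least $k$ with $H(\theta)\le2^k/n$. Then $r\le2H(\theta)+1/n$ and $100k/n\le r/8+C/n$. Hence $G(\theta)\le\frac34H(\theta)+C\{\Psi(s)+x\}/n$. ∎

**Lemma 5.4.** *Let $\phi_1,\dots,\phi_K\in\mathbb R^n$, let $T$ be a subspace of dimension at most $t$, and let $\pi\in\mathbb B$. Put $\Gamma=\sum_j\pi_j\operatorname{dist}(\phi_j,T)$. For every $N>0$ there is a random $\theta\in\mathbb B$ such that*
$$\mathbf E\theta=\pi,\qquad\|\theta\|_0\le2N+2t+4,\qquad\mathbf E\Big\|\sum_j(\theta_j-\pi_j)\phi_j\Big\|_2^2\le\frac{4\Gamma^2}N.$$

*Proof.* With the convention $0/0=0$, set
$$p_j=1\wedge N\Big(\frac{\pi_j\operatorname{dist}(\phi_j,T)}\Gamma+\frac1K\Big),\qquad b_j=\frac{\pi_j\phi_j}{p_j}.$$
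Then $\sum_jp_j\le2N$, and $\operatorname{dist}(b_j,T)\le\Gamma/N$ whenever $p_j<1$.

We run a martingale in $[0,1]^K$ starting from $p$. Let $I$ be the set of coordinates currently in $(0,1)$, and stop if $|I|\le2t+4$. Otherwise consider the vectors $w\in\mathbb R^I$ satisfying
$$\sum_jw_j=0,\qquad\sum_jw_j\pi_j/p_j=0,\qquad\sum_jw_jb_j\perp T.$$
They form a space of dimension at least $|I|-t-2\ge|I|/2$. On this space, the quadratic form $\|\sum_jw_jb_j\|_2^2$ is unchanged when each $b_j$ is projected onto $T^\perp$. Its trace is therefore at most $|I|\Gamma^2/N^2$. So the space contains a unit vector $w$ with $\|\sum_jw_jb_j\|_2^2\le2\Gamma^2/N^2$.

Move along $w$ or $-w$ until a new coordinate reaches $\{0,1\}$, choosing the probabilities so that the step has mean zero. The process stops after at most $K$ steps, at a point $Y$.

Set $\theta_j=\pi_jY_j/p_j$. Then $\theta\in\mathbb B$ and $\mathbf E\theta=\pi$. Since $\sum_jY_j\le2N$, at most $2N$ coordinates of $Y$ equal 1, and at most $2t+4$ are fractional. By orthogonality of martingale increments,
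$$\mathbf E\Big\|\sum_j(Y_j-p_j)b_j\Big\|_2^2\le\frac{2\Gamma^2}{N^2}\mathbf E\|Y-p\|_2^2\le\frac{2\Gamma^2}{N^2}\sum_jp_j\le\frac{4\Gamma^2}N.\qquad∎$$

**Proposition 5.5.** *On the event of Lemma 5.3 the following holds. Let $0<w_i\le(\hat f+g)(X_i)$ and $\phi_j=(f_j(X_i)/w_i)_{i\le n}$. For every $t\ge1$ and every subspace $T\subset\mathbb R^n$ of dimension at most $t$,*
$$nQ\le C\Big\{\Psi(t)+\Phi\Big(\sum_j\hat\pi_j\operatorname{dist}(\phi_j,T)\Big)+x\Big\}.$$

*Proof.* Fix the sample, and draw $\theta$ from Lemma 5.4 with $\pi=\hat\pi$. By convexity, $H(\hat\pi)\le\mathbf E_\theta H(\theta)$. Since $\mathbf E_\theta u_\theta=\hat u$,
$$\psi(\hat u)-\mathbf E_\theta\psi(u_\theta)=\mathbf E_\theta\frac{2(u_\theta-\hat u)^2}{(1+\hat u)^2(1+u_\theta)}\le2\,\mathbf E_\theta\frac{(f_\theta-\hat f)^2}{(\hat f+g)^2}.$$
Summing over the sample gives $-nH_n(\hat\pi)\le-n\mathbf E_\theta H_n(\theta)+8\Gamma^2/N$. Averaging the inequality of Lemma 5.3 over $\theta$, we obtain
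$$\tfrac n4Q\le n\{\tfrac14H(\hat\pi)-H_n(\hat\pi)\}\le C\{\Psi(t)+\Psi(N)+x\}+8\Gamma^2/N.$$
It remains to optimize over $N$ by Lemma 5.1(a). ∎

## 6 Proofs of the lower bounds

### 6.1 Proof of Theorem 3.1

Put $W=V/3\ge2$. Let $P_0$ be the joint law of the following independent variables: $\xi\sim\mathrm{Bernoulli}(1/2)$, uniform signs $\varepsilon_j$ for $j\in J$, and $z_j\sim\mathrm{Bernoulli}(1/W)$ for $j\notin J$. Write $\bar\varepsilon=D^{-1}\sum_{j\in J}\varepsilon_j$ and $\eta_j=(Wz_j-1)/2$. The $\eta_j$ are centred, with variance $\sigma^2\in[W/8,W/4]$.

Define densities with respect to $P_0$ by
$$p_0=1-\frac{\sqrt\kappa}4(1-\xi)\bar\varepsilon,\qquad p_j=\begin{cases}p_0+\frac{\sqrt\kappa}4(1-\xi)\varepsilon_j,&j\in J,\\ p_0+\xi\eta_j,&j\in[K]\setminus J.\end{cases}$$
Take $d\nu=W^\xi dP_0$ and $f_j=W^{-\xi}p_j$, including for $j=0$. Then (1) holds with $m=1/(2W)$ and $M=3/2$.

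If $f^*$ is a mixture, then $P\ge P_0/2$. Integrating over $\{\xi=0\}$ only gives
$$v^\top\Sigma v\ge\kappa\|v_J\|_2^2/64. \tag{13}$$
This proves the bounds on the compatibility constants.

**Part (i).** The argument adapts the noise barrier of Bellec (2018). Here $P=P_0$, $g=f^*$ and $\hat u=\sum_j\hat\pi_jp_j$. The sample space is finite, so Theorem 2.2 shows that $\hat u\to1$ uniformly, in probability. Consequently
$$\mathrm{KL}(f^*\|\hat f)=P(\hat u-1-\log\hat u)=(\tfrac12+o_P(1))\,P_n(1-1/\hat u)^2. \tag{14}$$
By (13), with probability tending to one, $\hat\pi_j>0$ for all $j\in J$. The equality case of (3) then gives $P_n(1/\hat u)=1$.

Let $N=\lceil WD/\kappa\rceil$, so that $N\le2WD/\kappa\le K/32$. For $S\subset J^c$ of size $N$, put $w_S=N^{-1}\sum_{j\in S}p_j-1$. By (3), $P_n(w_S/\hat u)\le0$, whence
$$P_nw_S\le\|w_S\|_n\,\|1-1/\hat u\|_n. \tag{15}$$
Also
$$Pw_S^2=\frac\kappa{32D}+\frac{\sigma^2}{2N}\le\frac{3W}{16N}.$$
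So, with probability tending to one, $\|w_S\|_n^2\le W/(4N)$ for all $S$.

The variables $\sqrt nP_n(\xi\eta_j)$, $j\notin J$, and $\sqrt nP_n(p_0-1)$ converge jointly to independent centred Gaussians. The former have variance $\sigma^2/2\ge W/16$. Let $\tau$ be the point at which the standard normal upper tail equals $4N/(K-D)\le1/4$. Then $\tau^2\ge c\log(e+K/N)$.

In the limit, the number of indices $j$ whose standardized variable exceeds $\tau$ is binomial with mean $4N$. By Chebyshev's inequality it is at least $N$ with probability at least $5/9$. Independently, the last Gaussian is positive with probability $1/2$. Thus, with limiting probability at least $5/18>1/4$, some $S$ satisfies $\sqrt nP_nw_S\ge\tau\sqrt W/4$.

On this event, (15) gives $n\|1-1/\hat u\|_n^2\ge\tau^2N/4\ge c\Psi(VD/\kappa)$. The claim follows from (14).

**Part (ii).** Set
$$\Gamma=\gamma\sqrt{nV},\qquad\ell=\log(e+K/\Gamma),\qquad N=\lfloor\Gamma/\sqrt\ell\rfloor,\qquad a=c_0\sqrt{\ell/(nV)},$$
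where $c_0\le1$ is a small absolute constant. The hypotheses give $1\le N\le(K-D)/2$, $Na\le\gamma$ and $aW\le1$.

By the Varshamov–Gilbert lemma (Rigollet and Tsybakov, 2011, Lemma 8.3; Dalalyan and Sebbar, 2018, Lemma 6.1), there is a family $\Omega$ of at least four $N$-subsets of $J^c$ with pairwise symmetric differences of size at least $N/4$ and
$$\log|\Omega|\ge cN\log(1+e(K-D)/N)\ge cN\ell.$$
For $S\in\Omega$, put weight $a$ on each element of $S$ and spread the remaining mass uniformly over $J$. This mixture has $P_0$-density
$$p_S=\bar p+a\xi\sum_{j\in S}\eta_j,\qquad\bar p=1+Na(p_0-1).$$
Since $\bar p=1$ on $\{\xi=1\}$, the Kullback–Leibler divergence of $p_S$ from $\bar p$ is at most the $\chi^2$ divergence $a^2N\sigma^2/2$. For $c_0$ small, this is at most $\log|\Omega|/(4n)$. By Fano's inequality, every procedure for identifying $S$ errs with probability at least $1/4$ for some $S$.

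For $S\ne S'$ let $U=p_S-p_{S'}$, and let $E_1$ denote expectation under $P_0$ given $\xi=1$. Independence and $E_1\eta_j^3\le W\sigma^2/2$ give
$$E_1[U^2(p_S+p_{S'})]\le(2+aW/2)E_1U^2.$$
By the Cauchy–Schwarz inequality,
$$E_1(\sqrt{p_S}-\sqrt{p_{S'}})^2\ge\frac{(E_1U^2)^2}{2E_1[U^2(p_S+p_{S'})]}\ge\frac{E_1U^2}5\ge\frac{a^2NW}{160}\ge\frac{c\,\Phi(\Gamma)}n.$$
Decode $S$ by the mixture nearest to $\bar f$ in Hellinger distance. A decoding error forces the Hellinger distance from $\bar f$ to the truth to be at least half the minimal separation. Since the Kullback–Leibler divergence dominates the squared Hellinger distance, (ii) follows. ∎

### 6.2 Proof of Theorem 3.2

Put $a_i=1-\hat f^{(i)}(X_i)/\hat f(X_i)\le1$. By $\log z\le z-1$ and (3),
$$\sum_{k\ne i}\log\frac{\hat f^{(i)}(X_k)}{\hat f(X_k)}\le\sum_{k\ne i}\Big(\frac{\hat f^{(i)}(X_k)}{\hat f(X_k)}-1\Big)\le a_i. \tag{16}$$

The rows of $R$ sum to 1 and, by (3), its $j$th column sums to $n\hat\pi_j$. Let $\|w\|_\infty\le1/2$, $z=Rw$ and $\bar z=n^{-1}\sum_kz_k$. The weights $\hat\pi_j(1-w_j)/(1-\bar z)$ belong to $\mathbb B$, and their mixture equals $\hat f(X_k)(1-z_k)/(1-\bar z)$ at $X_k$. By optimality of $\hat f^{(i)}$, the left side of (16) is at least
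$$\sum_{k\ne i}\log(1-z_k)-(n-1)\log(1-\bar z)\ge z_i-\bar z-\|z\|_2^2.$$
Here we used $-s-s^2\le\log(1-s)\le-s$ for $|s|\le1/2$. In particular, $w=0$ shows that $a_i\ge0$.

Let $b_i$ be the $i$th row of $B=I-\mathbf 1\mathbf 1^\top/n$. Writing $-\|z\|_2^2=\min_y\{\|y\|_2^2/4-\langle y,z\rangle\}$ and applying the minimax theorem gives
$$a_i\ge\max_{\|w\|_\infty\le1/2}\{\langle b_i,Rw\rangle-\|Rw\|_2^2\}=\min_y\Big\{\tfrac14\|y\|_2^2+\tfrac12\|R^\top(b_i-y)\|_1\Big\}.$$
Let $Y$ be the matrix whose $i$th row is the minimizer. Summing over $i$ and using $\|\cdot\|_1\ge\|\cdot\|_2$,
$$\Lambda\ge\tfrac14\|Y\|_F^2+\tfrac12\sum_j\|(B-Y)R_j\|_2. \tag{17}$$

Split the singular value decomposition as $Y=Y_1+Y_2$, with $\operatorname{rank}Y_1\le4\|Y\|_F^2$ and $\|Y_2\|_{\rm op}\le1/2$. Every $v\in\mathbb R^n$ satisfies
$$v=(I-Y_2)^{-1}(Y_1+\mathbf 1\mathbf 1^\top/n)v+(I-Y_2)^{-1}(B-Y)v.$$
The first term lies in a fixed nonzero subspace $T$ of dimension at most $1+4\|Y\|_F^2$. The second has norm at most $2\|(B-Y)v\|_2$. Taking $v=R_j$ and using (17) gives $\hat D\le1+16\Lambda$.

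To take expectations, write $u_i=\hat u(X_i)$ and $u_i'=(1-a_i)u_i=\hat f^{(i)}(X_i)/g(X_i)$. Then
$$\psi(u_i)-\psi(u_i')\ge\frac{2a_iu_i}{(1+u_i)^2}=\frac{a_i}2\{1-\psi(u_i)^2\}.$$
Hence $a_i\le2\psi(u_i)-2\psi(u_i')+\psi(u_i)^2$. Lemma 5.2(c) gives $P_n\psi(\hat u)^2\le-2H_n(\hat\pi)$, so
$$\Lambda\le-4nH_n(\hat\pi)-2\sum_i\psi(u_i').$$
Since $X_i$ is independent of $\hat f^{(i)}$, the quantity $-\mathbf E\psi(u_i')$ is the expected loss $H$ of the MLE at sample size $n-1$. It is therefore at most $q_{n-1}$. Thus $\mathbf E\Lambda\le4nq_n+2nq_{n-1}$, which proves the upper bound on $\mathbf E[\hat D]$.

For the lower bound, integrate the tail in Theorem 2.2 to get $nq_n\le C\,\mathbf E[\Psi(\hat D)+1]$. Since $\hat D\ge1$, the right side is at most $C\log(e+K)\,\mathbf E[\hat D]$. ∎
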